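# Learning Butterfly-Net2 from White Noise: Energy Initialization and a Barrier for Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Butterfly-Net2 (BNet2) is a CNN with tree-structured channels that approximates the $N$-point Fourier transform. Xu, Li and Cheng trained it to high accuracy from an analytic initialization, and conjectured that stochastic gradient descent from a random start cannot find such weights efficiently. This paper shows that accurate weights can be found from data alone.

Fix the channel parameter. For any matrix of stable rank $\Omega(N)$, an *energy initialization* uses polylogarithmically many noise-free examples with independent Gaussian inputs and runs in nearly linear time. Its squared error is at most $2\log_2N$ times that of the best linear BNet2, plus any fixed fraction of the squared norm of the matrix. For well-approximated matrices with regular rows, a Gauss–Newton iteration then converges quadratically to a logarithmic multiple of the rowwise approximation error. In particular, Fourier transforms with unknown jittered frequencies are learned to accuracy $\epsilon$ from $\operatorname{polylog}(N/\epsilon)$ examples.

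We also prove a form of the conjecture, for white-noise inputs and a Gaussian model of minibatch noise. Any symmetric first-order method, including SGD and Adam, needs $N^{\Omega(1)}$ examples on a BNet2 with polylogarithmic channel parameter. This holds for the full Fourier transform when the activation is odd and there are no biases. For ReLU it holds once a vanishing fraction of the frequencies is removed.

## 1 Introduction

Many neural networks for PDEs and signal processing borrow their structure from fast algorithms. Butterfly-Net [2] and SwitchNet [3] are based on the butterfly algorithm. Xu, Li and Cheng [1] removed the switch layer from Butterfly-Net and obtained BNet2, in which every hidden layer is a convolution. They proved that BNet2 approximates the Fourier transform (FT) and gave explicit weights, the FT initialization.

In their experiments, training from these weights reached errors near $10^{-5}$, while training from random weights stopped near $10^{-2}$. They conjectured that the accurate solution lies in a narrow, deep well which stochastic gradient descent does not find efficiently. This raises two questions. Can accurate weights be found from examples when no formula for the operator is available? And is gradient training from a random start really inefficient?

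Existing recovery methods need a number of measurements that is a power of $N$. Black-box butterfly factorizations use about $\sqrt N$ chosen products with the matrix and its adjoint [4, 5, 6], and about $\sqrt N$ products are necessary for general butterfly matrices [7]. Each row of a linear BNet2 is a tensor train. Estimating one row from Gaussian inputs resembles tensor PCA, where unfolding methods again need about $\sqrt N$ measurements; see [8] and, for scalar-output CNNs, [9]. Layerwise learning of other hierarchical targets is studied in [10, 11, 12].

This paper gives a method that needs polylogarithmically many *independent* examples, with no chosen inputs and no adjoint. The main observation concerns energies. The output energy in a frequency band is correlated with the energy in the hidden channels feeding that band. Since BNet2 shares its weights over all positions, the strength of this correlation does not decay with $N$. Each layer can therefore be learned before any later layer exists.

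Several ingredients are known. Weighting a covariance by the labels goes back to principal Hessian directions [13] and spectral initialization in phase retrieval [14]. Successive truncation is the tensor-train SVD [15], used also in state tomography [16] and for butterfly matrices [5]. Quadratic convergence of Gauss–Newton for a single low-rank tensor is studied in [17].

We also study random initialization. Shamir [18] proved lower bounds exponential in depth for gradient descent on scalar linear networks. Our bound follows the approach of comparing noisy gradient training with a null process and exploiting symmetry [19, 20]. The usual second-moment estimate is vacuous here, because each of the $N$ outputs contributes a squared correlation of order $1/N$. We use the symmetry of the channel tree and a fourth-moment estimate instead.

In summary, this paper proves the following: (1) any matrix of large stable rank is learned by BNet2, up to a logarithmic factor and a small additive error, from polylogarithmically many Gaussian examples in nearly linear time (Theorem 2); (2) for well-approximated matrices with regular rows, including jittered Fourier transforms, the additive error can be removed (Theorem 4 and Corollary 6); (3) in a Gaussian model of gradient noise, symmetric first-order methods need $N^{\Omega(1)}$ examples, for the full FT with odd activations and for almost all of its rows with ReLU (Theorem 7).

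## 2 Butterfly-Net2 Revisit

Let $N=2^L$ with $L\ge4$, $[n]=\{0,\dots,n-1\}$ and $n_\ell=N/2^\ell$. A *band* of level $\ell$ is one of the $2^\ell$ dyadic intervals $A\subset[N]$ of length $n_\ell$. Its parent is $A^-$. We identify the band $\{\xi\}$ with $\xi$. At level $\ell$, an input $x$ is cut into consecutive blocks $x_j$, $j\in[n_\ell]$, of length $2^\ell$.

For a matrix $T$, $T_\xi$ is its $\xi$-th row and $T_A$ consists of the rows in $A$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The FT is $F(\xi,t)=N^{-1/2}e^{-2\pi i\xi t/N}$, and $\oplus$ is bitwise addition modulo 2. The letters $C,c$ denote positive absolute constants. Operations are counted in exact arithmetic, with $O(k^3)$ charged for a Hermitian eigenproblem of size $k$.

### 2.1 Network Structure

We use BNet2 with $N$ inputs, $N$ outputs and full depth, which is the case $K=N$, $w=1$ of [1]. Each band carries at most $r$ channels.

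- **Input:** $Z_{[N]}(j)=x(j)$ for $j\in[N]$.
- **Layer $\ell=1,\dots,L$:** For each band $A$ of level $\ell$ and each $j\in[n_\ell]$,
$$Z_A(j)=\sigma\left(W_A\begin{pmatrix}Z_{A^-}(2j)\\ Z_{A^-}(2j+1)\end{pmatrix}+\beta_A\right).$$
- **Output layer:** $Y_\xi=a_\xi Z_\xi(0)$, where $a_\xi$ is a complex row vector.

Let $\mathcal B_r$ be the set of matrices computed with complex kernels, identity activation and no biases. By the representation of complex numbers in [1, Appendix B], each of them is computed exactly by a ReLU BNet2 with $4r$ real channels per band.

### 2.2 Nested Subspaces

In a linear network, $Z_A(j)=\Phi_Ax_j$, where
$$\Phi_{[N]}=1,\qquad \Psi_A=\operatorname{diag}(\Phi_{A^-},\Phi_{A^-}),\qquad \Phi_A=W_A\Psi_A .$$
For a row vector $u$ of length $N$, let $M_\ell(u)$ be the $n_\ell\times2^\ell$ matrix whose rows are the blocks of $u$. If $B$ is the matrix of the network and $\xi$ lies in the band $A$ of level $\ell$, then
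$$M_\ell(B_\xi)=D_{\xi,A}\Phi_A, \tag{1}$$
where $D_{\xi,A}$ depends only on the later layers.

Call the network *orthonormal* if every $W_A$ has orthonormal rows. Then $\Delta_A=\Psi_A^*\Psi_A-\Phi_A^*\Phi_A$ is an orthogonal projector. Define
$$G_A(u)=\Psi_AM_\ell(u)^*M_\ell(u)\Psi_A^*,$$
$$d_A(u)=\|M_\ell(u)\Delta_A\|_F^2=\operatorname{tr}G_A(u)-\operatorname{tr}\big(W_AG_A(u)W_A^*\big).$$
Thus $d_A(u)$ is the energy of $u$ discarded by $W_A$.

Along the bands containing $\xi$, the projectors $I\otimes\Phi_A^*\Phi_A$ decrease, with successive differences $I\otimes\Delta_A$. This gives the orthogonal decomposition
$$u=u\Phi_\xi^*\Phi_\xi+\sum_{A\ni\xi}u(I\otimes\Delta_A),\qquad |u-u\Phi_\xi^*\Phi_\xi|^2=\sum_{A\ni\xi}d_A(u), \tag{2}$$
where the sums run over levels $1,\dots,L$.

## 3 Energy Initialization

In this section $T\in\mathbb C^{N\times N}$ is unknown. An *example* is a pair $(x,y)$ with $y=Tx$, where $x$ is standard complex Gaussian. Examples are independent. Two examples with real Gaussian inputs give one such example through $x=(x'+ix'')/\sqrt2$.

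### 3.1 Preliminary

For a Hermitian matrix $G$, let $\operatorname{top}_r(G)$ have as rows the conjugate transposes of $r$ leading orthonormal eigenvectors. If $G$ has size less than $r$, all eigenvectors are used.

Given the earlier layers, the kernel that discards the least energy from the rows in $A$ is $\operatorname{top}_r\big(\sum_{\xi\in A}G_A(T_\xi)\big)$. The next proposition estimates this sum without estimating any row.

**Proposition 1.** *Fix a band $A$ of level $\ell\ge1$ and orthonormal kernels in the earlier layers. For two examples $(x,y)$ and $(x',y')$, put $z_j=\Psi_Ax_j$ and*
$$X_A=\big(|y_A|^2-|y'_A|^2\big)\sum_{j\in[n_\ell]}(z_jz_j^*-I). \tag{3}$$
*Then $\mathbb EX_A=\sum_{\xi\in A}G_A(T_\xi)$. Each entry of $X_A$ has second absolute moment at most $Cn_\ell\|T\|^2\|T_A\|_F^2$.*

For unitary $T$, the mean has trace about $n_\ell$ as long as the earlier layers have discarded little. The entries fluctuate by $O(n_\ell)$, so the signal-to-noise ratio is independent of $N$. The sum over $j$ is essential: for a single position, the ratio is typically smaller by a factor $\sqrt{n_\ell}$. This is where weight sharing in every layer is used.

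### 3.2 Energy Initialization for BNet2

Given $r$ and $m$, the weights are set as follows.

- **Layer $\ell=1,\dots,L$:** Draw $m$ new pairs of examples and pass them through the layers already built. For each band $A$ of level $\ell$, let $\widehat G_A$ be the average of (3) over these pairs, and set $W_A=\operatorname{top}_r(\widehat G_A)$.
- **Output layer:** Draw $m$ new examples. Obtain each $a_\xi$ by least squares regression of $y_\xi$ on $\Phi_\xi x$.

All bands of a level use the same examples. The procedure uses $(2L+1)m$ examples. A forward pass costs $O(NLr^2)$ operations, so for $m\ge r$ the total cost is $O(NL^2r^2m)$.

**Theorem 2.** *Let $T\ne0$ satisfy $N\|T\|^2\le\kappa\|T\|_F^2$. Let $\gamma,\delta\in(0,1)$, $\Lambda=\log(2N/\delta)$ and $m\ge C\kappa r^3\Lambda^6/\gamma^2$. With probability at least $1-\delta$, the energy initialization returns $B\in\mathcal B_r$ with*
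$$\|T-B\|_F^2\le 2L\inf_{B^\circ\in\mathcal B_r}\|T-B^\circ\|_F^2+\gamma\|T\|_F^2 .$$

The only assumption on $T$ is that its stable rank $\|T\|_F^2/\|T\|^2$ is at least $N/\kappa$. Proposition 1 and Theorem 2 are proved in Appendix A.

### 3.3 Training to High Accuracy

The sample size in Theorem 2 grows polynomially in $1/\gamma$. To remove this dependence, we use a condition on the rows.

**Definition 3.** For $\kappa\ge1$, a matrix $T$ is *$\kappa$-regular* if the following hold.

- **(R1)** $\|T\|^2\le\kappa$ and $|T_\xi|\le1$ for all $\xi$.
- **(R2)** Every nonzero singular value of every $M_\ell(T_\xi)$ is at least $1/\kappa$.
- **(R3)** For every band $A$ of level $\ell$, every $\xi\in A$ and every orthogonal projector $\Pi$,
$$\|M_\ell(T_\xi)\Pi\|_F^4\le\frac{\kappa}{n_\ell}\sum_{\eta\in A}\|M_\ell(T_\eta)\Pi\|_F^2 .$$

Condition (R3) says that no row relies heavily on a direction which its band hardly uses. Condition (R2) concerns one row at a time. The joint spectrum of a band may decay arbitrarily fast, and for the FT it does decay very fast.

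Starting from the energy initialization, one round of training has two steps.

- **Linearized fit:** Let $\mathcal U_\xi$ be the span of the partial derivatives of the current row $B_\xi$ with respect to the weights. On one batch of new examples, fit each $T_\xi$ by least squares in $\mathcal U_\xi$, obtaining $B'_\xi$. These rows no longer share their weights.
- **Recompression:** Build a new orthonormal network for $\ell=1,\dots,L$. For each band $A$, start with $S=A$ and record $\operatorname{top}_r\big(\sum_{\xi\in S}G_A(B'_\xi)\big)$. Keep in $S$ the $\lfloor|S|/2\rfloor$ rows from which this kernel discards the most, and repeat until $S$ is empty. Let the rows of $W_A$ be an orthonormal basis of the span of all recorded rows. Finally set $a_\xi=B'_\xi\Phi_\xi^*$.

The new network has at most $rL$ channels per band. After the last round, we recompress its rows once more, recording only the first kernel at each band. The result lies in $\mathcal B_r$.

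**Theorem 4.** *Let $T$ be $\kappa$-regular and $0<\epsilon\le10^{-3}\kappa^{-3}L^{-2}$. Suppose some $B^\circ\in\mathcal B_r$ satisfies $\max_\xi|T_\xi-B^\circ_\xi|\le\epsilon$. Put $\Lambda=\log\big(2N\log(1/\epsilon)/\delta\big)$, where $\delta\in(0,1)$.*

*With probability at least $1-\delta$, the energy initialization followed by $\lceil\log_2\log_2(1/\epsilon)\rceil$ rounds returns $B\in\mathcal B_r$ with*
$$\|T-B\|_F\le7L\epsilon\sqrt N .$$
*It suffices to use $O(\kappa^{11}r^3\Lambda^{13})$ examples and $N(\kappa r\Lambda)^{O(1)}$ operations.*

The proof is in Appendix B. The exponents are not optimized.

As a first example, choose an arbitrary $2\times2$ unitary matrix at each band of level less than $L$. Use its two rows as the kernels of the two children, and take $a_\xi=1$. The resulting matrix is unitary, $1$-regular and in $\mathcal B_1$, with $\Theta(N)$ free parameters. Theorem 4 applies to it for arbitrarily small $\epsilon$.

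### 3.4 Fourier Transform Operators

Consider the matrices with entries
$$c_\xi N^{-1/2}e^{-2\pi i\omega_\xi t/N},\qquad \tfrac12\le|c_\xi|\le1,\quad \omega_\xi\in[\xi-1,\xi+1]. \tag{4}$$
A *jittered Fourier transform* is obtained from (4) by permuting the rows through $\xi\mapsto\xi\oplus\alpha$ and multiplying on the right by a Kronecker product of $L$ unitary $2\times2$ matrices. The learner knows none of these parameters.

**Proposition 5.** *Every jittered Fourier transform $T$ is $e^{4\pi}$-regular. For each $r$, some $B^\circ\in\mathcal B_r$ satisfies*
$$\max_\xi|T_\xi-B^\circ_\xi|\le\sqrt L\,(6\pi)^r/r!\,.$$

**Corollary 6.** *Let $\epsilon,\delta\in(0,1)$ and let $T$ be a jittered Fourier transform. Using $\log^{O(1)}(N/\epsilon\delta)$ examples and $N\log^{O(1)}(N/\epsilon\delta)$ operations, one obtains with probability at least $1-\delta$ a BNet2 with $r=O(\log(L/\epsilon))$ and $\|T-B\|_F\le\epsilon\|T\|_F$.*

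Both are proved in Appendix C.

## 4 Random Initialization

We now consider ordinary end-to-end training. The network has $r$ real channels per band, a Lipschitz activation and real parameters $\theta$. Inputs are standard real Gaussian, and $\|\cdot\|_{L^2}$ refers to their distribution. The relative squared error is
$$\mathcal E=\mathbb E_x|Y(x;\theta)-Tx|^2/\|T\|_F^2 .$$
The zero network has $\mathcal E=1$.

### 4.1 Training Model

At each of $\tau\ge1$ steps, the method chooses $\theta$. For every output $\xi$, and every parameter $\theta_k$ on the branch leading to $\xi$, it receives
$$g_{\xi,k}=\operatorname{Re}\mathbb E_x\big[\overline{\partial_kY_\xi}\,(Y_\xi-T_\xi x)\big]+\frac{\|\partial_kY_\xi\|_{L^2}}{\sqrt b}\,\zeta_{\xi,k}. \tag{5}$$
Derivatives are those given by backpropagation, and the $\zeta_{\xi,k}$ are new independent standard Gaussians.

The sum $\sum_\xi g_{\xi,k}$ is a noisy gradient of the squared loss. The noise in (5) has the size produced by a batch of $b\ge1$ examples when the residual has unit size and is unrelated to the derivative. We therefore regard $\tau b$ as the number of examples. A *method* is any randomized rule that chooses the iterates and the final parameters from the past observations.

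A method is *symmetric* if it has two properties.

- Its initial parameters are independent and symmetric about zero. Within each layer the weights are identically distributed, and so are the biases.
- Its update uses the past parameters and summed gradients, and commutes with signed permutations of the weights, and of the biases, within each layer.

SGD, momentum and Adam have the second property, with any layerwise learning rates and weight decay.

### 4.2 Lower Bound

Let $\xi_0,\xi_1,\dots$ be the binary digits of $\xi$, and put $J=\lfloor L/2\rfloor-1$. Call $\xi$ *generic* if $\xi_{2j}\ne\xi_{2j+1}$ for at least $J/4$ indices $j\in[J]$. By Hoeffding's inequality, all but a fraction $e^{-J/8}$ of the frequencies are generic. Let $F^S$ be $F$ with the rows outside $S$ set to zero.

**Theorem 7.** *In the model (5), the final error satisfies the following bounds.*

*(a) Let $T_\xi=s_\xi F_{\xi\oplus\alpha}U$. Here the signs $s_\xi$, the index $\alpha$, and the Kronecker product $U$ of $L$ matrices $\operatorname{diag}(1,\pm1)$ are uniform, independent and unknown to the method. For every Lipschitz activation and every method,*
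$$\mathbb E\,\mathcal E\ge1-12\,\tau b\,r^2L\,N^{-1/5}.$$

*(b) The same bound holds for $T=F$ if the method is symmetric, the activation is odd and differentiable, and there are no biases.*

*(c) Let $T=F^S$, where $S$ is any nonempty set of generic frequencies. For every Lipschitz activation, including ReLU, and every symmetric method,*
$$\mathbb E\,\mathcal E\ge1-C\,\tau b\,r^2L\,N^{-c}.$$

The proof is in Appendix D. Corollary 6 applies to every target in (a) and (b). Theorem 2 applies to (c) with bounded $\kappa$ when $S$ contains all generic frequencies. For these targets, the energy initialization needs a number of examples polynomial in the depth $L$. The methods in Theorem 7 need exponentially many, for any $r$ polynomial in $L$.

**Remark 8.** Theorem 7 does not cover every reading of the conjecture in [1]. It uses (5) in place of literal minibatch gradients, and white noise in place of the band-limited inputs of those experiments. It also leaves open ReLU with all rows of $F$ itself. The row $\xi=0$ is fixed by every input symmetry used in (c), so our argument gives no bound in that case.

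## Appendix A: Proofs of Proposition 1 and Theorem 2

We use Gaussian hypercontractivity [21, Chapter 5]. A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$.

*Proof of Proposition 1.* Let $H=T_A^*T_A$, so that $|y_A|^2=x^*Hx$. Wick's formula gives
$$\mathbb E[(x^*Hx)(xx^*-I)]=H,\qquad \operatorname{Var}(x^*Hx)=\|H\|_F^2 .$$
The diagonal blocks of $H$ of size $2^\ell$ add up to $\sum_{\xi\in A}M_\ell(T_\xi)^*M_\ell(T_\xi)$. The term of (3) containing $y'$ has mean zero by independence. This proves the formula for the mean.

The $z_j$ are independent standard complex Gaussian vectors. Hence each entry of (3) is a product of two quadratic polynomials with $L^2$ norms $\sqrt2\|H\|_F$ and $\sqrt{n_\ell}$. Apply Cauchy–Schwarz, hypercontractivity with $q=4$, and $\|H\|_F\le\|T\|\|T_A\|_F$. ∎

**Lemma 9.** *Fix a band $A$ and orthonormal earlier layers of any width. Let $S\subset A$, let $u_\xi$ be row vectors, and put $G=\sum_{\xi\in S}G_A(u_\xi)$. If $W_A=\operatorname{top}_r(\widehat G)$ for a Hermitian $\widehat G$, then for every $B^\circ\in\mathcal B_r$,*
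$$\sum_{\xi\in S}d_A(u_\xi)\le\sum_{\xi\in S}|u_\xi-B^\circ_\xi|^2+\sqrt{2r}\,\|\widehat G-G\|_F .$$

*Proof.* Let $\Pi$ and $\widehat\Pi$ project onto the chosen leading eigenspaces of $G$ and $\widehat G$. Stacking the matrices $M_\ell(u_\xi)\Psi_A^*$ gives a matrix with Gram matrix $G$. By (1), stacking the matrices $M_\ell(B^\circ_\xi)\Psi_A^*$ gives a matrix of rank at most $r$. The Eckart–Young theorem yields
$$\operatorname{tr}((I-\Pi)G)\le\sum_{\xi\in S}|u_\xi-B^\circ_\xi|^2 .$$
Since $\operatorname{tr}((\Pi-\widehat\Pi)\widehat G)\le0$, we also have
$$\operatorname{tr}((\Pi-\widehat\Pi)G)\le\|\Pi-\widehat\Pi\|_F\|G-\widehat G\|_F\le\sqrt{2r}\,\|G-\widehat G\|_F.$$
Adding the two bounds proves the lemma. ∎

**Lemma 10.** *Fix a row vector $u$ and a space $\mathcal U$ of row vectors of dimension at most $d$. Let $\hat u\in\mathcal U$ be the least squares fit to $m\ge C(d+\log(2/\delta))$ examples $(x,ux)$. With probability at least $1-\delta$,*
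$$|\hat u-u|^2\le2\operatorname{dist}(u,\mathcal U)^2.$$

*Proof.* Write $u=u_\parallel+u_\perp$ with $u_\parallel\in\mathcal U$ and $u_\perp\perp\mathcal U$. Applying an orthonormal basis of $\mathcal U$ to the inputs gives a standard Gaussian matrix $X$ with $m$ columns. The values $u_\perp x$ form a Gaussian row $e$, independent of $X$, with entries of variance $|u_\perp|^2$. If $P$ projects onto the row space of $X$, then
$$|\hat u-u_\parallel|\le|eP|/\sigma_{\min}(X).$$
Standard Gaussian bounds [22] give $\sigma_{\min}(X)^2\ge m/2$ and $|eP|^2\le C'(d+\log(2/\delta))|u_\perp|^2$ with probability at least $1-\delta$. For $C$ large, $|\hat u-u_\parallel|\le|u_\perp|$. ∎

*Proof of Theorem 2.* First take any $m\ge C(r+\Lambda)$, and condition on the layers before $A$. By Proposition 1, each entry of $\widehat G_A-\mathbb E\widehat G_A$ is a polynomial of degree at most four with $L^2$ norm at most $C\|T\|\|T_A\|_F\sqrt{n_\ell/m}$.

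Use hypercontractivity with $q$ a large multiple of $\Lambda$, followed by Markov's inequality. The entry exceeds $C\Lambda^2$ times this bound with probability at most $\delta/(4N^3)$. There are fewer than $2N$ bands, and $\widehat G_A$ has size at most $\min(2r,N)$. A union bound and Lemma 9 show that, with probability at least $1-\delta/2$, for all $A$ and all $B^\circ\in\mathcal B_r$,
$$\sum_{\xi\in A}d_A(T_\xi)\le\|T_A-B^\circ_A\|_F^2+Cr^{3/2}\Lambda^2\|T\|\|T_A\|_F\sqrt{n_\ell/m}. \tag{6}$$
By Lemma 10 and (2), with probability at least $1-\delta/2$, all rows satisfy
$$|T_\xi-B_\xi|^2\le2\sum_{A\ni\xi}d_A(T_\xi). \tag{7}$$

On each level, Cauchy–Schwarz gives $\sum_A\|T_A\|_F\sqrt{n_\ell}\le\sqrt N\|T\|_F$. Summing (6) and (7),
$$\|T-B\|_F^2\le2L\|T-B^\circ\|_F^2+CLr^{3/2}\Lambda^2\sqrt{\kappa/m}\,\|T\|_F^2 .$$
Since $L\le C\Lambda$, the stated choice of $m$ makes the last term at most $\gamma\|T\|_F^2$. ∎

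## Appendix B: Proof of Theorem 4

**The initialization is accurate in every row.** Take $m=\lceil C\kappa^{11}r^3\Lambda^{12}\rceil$ and failure probability $\delta/2$. By (6) and (R1), the average of $d_A(T_\xi)$ over any band is at most
$$\epsilon^2+Cr^{3/2}\Lambda^2\sqrt{\kappa/m}\le2^{-18}\kappa^{-5}L^{-4}.$$
Condition (R3) with $\Pi=\Delta_A$ gives $d_A(T_\xi)\le2^{-9}\kappa^{-2}L^{-2}$ for every $\xi\in A$. Write $e_k$ for the largest row error after $k$ rounds. By (7),
$$e_0\le\frac1{16\kappa\sqrt L}.$$

**The linearized fit squares the error.** Suppose the current network is orthonormal and $|T_\xi-B_\xi|\le e$. We claim that
$$\operatorname{dist}(T_\xi,\mathcal U_\xi)\le\kappa e^2. \tag{8}$$

Decompose $T_\xi$ by (2). The term $T_\xi\Phi_\xi^*\Phi_\xi$ lies in $\mathcal U_\xi$, as is seen by varying $a_\xi$.

For a band $A\ni\xi$ of level $\ell$, put $M=M_\ell(T_\xi)$, and let $Q$ project onto the column space of $D_{\xi,A}$. Varying $W_A$ shows that $\mathcal U_\xi$ contains every $u$ for which $M_\ell(u)$ has the form $D_{\xi,A}X\Psi_A$. Since $\Delta_A=\Delta_A\Psi_A^*\Psi_A$, the matrix $QM\Delta_A$ has this form. With $M^+$ the pseudoinverse, the remainder is
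$$(I-Q)M\Delta_A=\big((I-Q)M\big)\,M^+\,\big(M\Delta_A\big).$$
The first factor equals $(I-Q)(M-M_\ell(B_\xi))$ by (1), so its norm is at most $e$. The second has norm at most $\kappa$ by (R2). Hence the remainder has Frobenius norm at most $\kappa e\sqrt{d_A(T_\xi)}$.

As row vectors, the remainders for different $A$ are fixed by the mutually orthogonal projectors $I\otimes\Delta_A$. Also $\sum_{A\ni\xi}d_A(T_\xi)\le e^2$ by (2), because $B_\xi$ lies in the row space of $\Phi_\xi$. This proves (8).

The dimension of $\mathcal U_\xi$ is at most $3r^2L^3$, and there are $O(\Lambda)$ rounds. Use $C(r^2L^3+\Lambda)$ new examples in each round. By Lemma 10, with probability at least $1-\delta/2$, every row in every round satisfies
$$|T_\xi-B'_\xi|\le\sqrt2\,\kappa e_k^2.$$

**Recompression loses little in every row.** Each $B'_\xi$ is within $\lambda=\epsilon+\sqrt2\kappa e_k^2$ of $B^\circ_\xi$. By Lemma 9 with $\widehat G=G$, the kernel recorded for a set $S$ discards at most $|S|\lambda^2$ from its rows in total.

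A row leaving $S$ is not among the $\lfloor|S|/2\rfloor$ worst, so it loses at most $2\lambda^2$. Enlarging the row space of the kernel can only reduce this loss. Every row leaves $S$ within $L$ repetitions. By (2), recompression therefore changes each row by at most $\sqrt{2L}\,\lambda$, and
$$e_{k+1}\le\sqrt{2L}\,\epsilon+4\sqrt L\,\kappa e_k^2 .$$

**Convergence.** Put $h_k=8\sqrt L\kappa e_k$ and $h_*=16\sqrt2\,\kappa L\epsilon\le1$. Then $h_0\le1/2$ and $h_{k+1}\le(h_*+h_k^2)/2$. By induction,
$$h_k\le\max(2^{-2^k},h_*).$$
After the stated number of rounds, $2^{-2^k}\le\epsilon\le h_*$, so $e_k\le3\sqrt L\,\epsilon$.

The rows are then within $4\sqrt L\,\epsilon$ of those of $B^\circ$. By Lemma 9 and (2), the final recompression changes the matrix by at most $4L\epsilon\sqrt N$ in Frobenius norm. The total error is at most $7L\epsilon\sqrt N$.

**Cost.** The initialization dominates the number of examples. It remains to count operations.

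To evaluate derivatives on an example, replace all kernels of one layer by the same matrix unit, using zero for a kernel that has no such entry. One forward pass then evaluates the corresponding derivative for every $\xi$. The derivatives in $a_\xi$ are the last hidden variables. Thus $O(r^2L^3)$ passes per example supply all the regressions, and each regression has dimension $O(r^2L^3)$.

Each $B'_\xi$ is a sum of $L+1$ rows, each obtained by changing one layer. It is therefore the output of a single branch with at most $rL(L+1)$ channels. Write $M_\ell(B'_\xi)=D'\Phi'$ as in (1). Then
$$G_A(B'_\xi)=(\Psi_A\Phi'^*)(D'^*D')(\Phi'\Psi_A^*).$$
These small matrices, and likewise $B'_\xi\Phi_\xi^*$, are computed one layer at a time along the branch in $(rL)^{O(1)}$ operations. The total cost is $N(\kappa r\Lambda)^{O(1)}$. ∎

## Appendix C: Proofs of Proposition 5 and Corollary 6

The map $\xi\mapsto\xi\oplus\alpha$ preserves the tree of bands. A Kronecker product of unitary matrices multiplies each $M_\ell(T_\xi)$ by fixed unitary matrices on both sides. Each Kronecker factor can also be absorbed into the kernels of one layer. Both operations therefore preserve regularity and $\mathcal B_r$, and we may assume that $T$ is given by (4).

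**Regularity.** Expanding $e^{-2\pi i(\omega_\xi-\xi)t/N}$ gives
$$T=\sum_{k\ge0}\frac{(-2\pi i)^k}{k!}\operatorname{diag}\big(c_\xi(\omega_\xi-\xi)^k\big)\,F\,\operatorname{diag}\big((t/N)^k\big).$$
Hence $\|T\|\le e^{2\pi}$, and (R1) holds.

The matrix $M_\ell(T_\xi)$ is $c_\xi$ times a unit column times the unit row
$$f_\xi(t)=2^{-\ell/2}e^{-2\pi i\omega_\xi t/N},\qquad t\in[2^\ell].$$
Its only nonzero singular value is $|c_\xi|\ge1/2$, which gives (R2).

Since $|\omega_\xi-\omega_\eta|\le3|\xi-\eta|$, we have $|f_\xi-f_\eta|\le6\pi|\xi-\eta|/n_\ell$. Put $h=|f_\xi\Pi|\le1$. At least $hn_\ell/(12\pi)$ indices $\eta\in A$ satisfy $|\eta-\xi|\le hn_\ell/(12\pi)$, and each of them has $|f_\eta\Pi|\ge h/2$. Thus
$$\frac1{n_\ell}\sum_{\eta\in A}\|M_\ell(T_\eta)\Pi\|_F^2\ge\frac{h^3}{192\pi}.$$
The left side of (R3) is at most $h^4\le h^3$, so (R3) holds.

**Approximation.** In each band $A$, fix one index $\eta$. Let $V_A$ be spanned by the rows $f_\eta(t)t^k$ for $k<r$. For $\xi\in A$, the phase of $f_\xi/f_\eta$ is at most $6\pi$ in absolute value. By Taylor's theorem, $f_\xi$ is within $(6\pi)^r/r!$ of $V_A$.

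Layer by layer, choose $W_A$ with at most $r$ orthonormal rows whose span contains $V_A\Psi_A^*$. Then $V_A\Delta_A=0$, so $d_A(T_\xi)\le((6\pi)^r/r!)^2$. Taking $a_\xi=T_\xi\Phi_\xi^*$ and using (2) proves Proposition 5.

For Corollary 6, apply Theorem 4 with $\kappa=e^{4\pi}$ and accuracy $10^{-3}\kappa^{-3}L^{-2}\epsilon$. Proposition 5 provides this accuracy with $r=O(\log(L/\epsilon))$, and $\|T\|_F\ge\sqrt N/2$. ∎

## Appendix D: Proof of Theorem 7

Each output depends on at most $p=5r^2L$ real parameters. Let $S\subset[N]$ be nonempty and let $U$ be a random real orthogonal matrix. Define
$$\rho=\sup_{v\in\mathbb C^N,\ |v|\le1}\ \sum_{\eta\in S}\mathbb E_U|F_\eta Uv|^4 .$$

### D.1 A Bound in Terms of the Fourth Moment

**Lemma 11.** *Let $T_\xi=s_\xi u_\xi$ with $u_\xi=F^S_{\xi\oplus\alpha}U$. Here the signs $s_\xi$ and the index $\alpha$ are uniform, mutually independent, and independent of $U$. Every method satisfies*
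$$\mathbb E\,\mathcal E\ge1-2\tau bp\sqrt\rho.$$

*Proof.* The method can compute the part of (5) that does not involve $T$, as well as the noise level. Each observation is therefore equivalent to
$$o=s_\xi\mu+\zeta,\qquad \mu=\sqrt b\operatorname{Re}(u_\xi v),\qquad v=\frac{\mathbb E_x[\overline{\partial_kY_\xi}\,x]}{\|\partial_kY_\xi\|_{L^2}},$$
with $\zeta$ standard Gaussian. Set $v=0$ if the denominator vanishes. Bessel's inequality gives $|v|\le1$. The vector $v$ is determined by the earlier observations and the internal randomness of the method.

Let $\mathbb P$ be the joint law of $(\alpha,U)$, the internal randomness and the observations, with the signs averaged out. Let $\mathbb Q$ be the corresponding law when all observations are independent standard Gaussians. Under $\mathbb Q$, every $v$ is independent of $(\alpha,U)$. Since $\xi\oplus\alpha$ is uniform,
$$\mathbb E_{\mathbb Q}\,\mu^4\le b^2\rho/N. \tag{9}$$

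Let $X_\xi=\sum\mu o$ and $V_\xi=\sum\mu^2$, summed over the at most $\tau p$ observations of output $\xi$. Averaging the Gaussian likelihood ratio over the independent signs gives
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_\xi e^{-V_\xi/2}\cosh X_\xi .$$
Under $\mathbb Q$, the partial sums of $X_\xi$ form a martingale, so $\mathbb E_{\mathbb Q}X_\xi^2=\mathbb E_{\mathbb Q}V_\xi$. Using $\log\cosh x\ge x^2/2-x^4/12$, the second moments cancel, and
$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac1{12}\sum_\xi\mathbb E_{\mathbb Q}X_\xi^4 .$$

For a partial sum $X$ and its next increment $\mu o$,
$$\mathbb E_{\mathbb Q}(X+\mu o)^4=\mathbb E_{\mathbb Q}[X^4+6X^2\mu^2+3\mu^4]\le\Big(\sqrt{\mathbb E_{\mathbb Q}X^4}+3\sqrt{\mathbb E_{\mathbb Q}\mu^4}\Big)^2 .$$
Induction and (9) give $\mathbb E_{\mathbb Q}X_\xi^4\le9(\tau pb)^2\rho/N$. By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\tau bp\sqrt\rho$.

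For the final network, put $v_\xi=\mathbb E_x[\overline{Y_\xi}\,x]/\|Y_\xi\|_{L^2}$, or zero if $Y_\xi=0$. Define
$$\Gamma=\frac1{|S|}\sum_\xi|u_\xi v_\xi|^2\in[0,1].$$
Projecting $T_\xi x$ onto the complex line spanned by $Y_\xi$ in $L^2$ shows that $\mathcal E\ge1-\Gamma$.

Under $\mathbb Q$, each $v_\xi$ is independent of $(\alpha,U)$. Cauchy–Schwarz then gives $\mathbb E_{\mathbb Q}|u_\xi v_\xi|^2\le\sqrt{|S|\rho}/N$, so $\mathbb E_{\mathbb Q}\Gamma\le\sqrt\rho$. It follows that $\mathbb E_{\mathbb P}\Gamma\le(1+\tau bp)\sqrt\rho$. ∎

### D.2 Two Fourth-Moment Estimates

**Sign changes.** Let $S=[N]$ and let $U$ be as in part (a). Expanding the fourth power and averaging gives
$$\sum_\eta\mathbb E_U|F_\eta Uv|^4=\frac1N\sum v(t_1)v(t_2)\overline{v(t_3)v(t_4)}. \tag{10}$$
The sum on the right is over quadruples with $t_1+t_2\equiv t_3+t_4\pmod N$ and $t_1\oplus t_2=t_3\oplus t_4$.

Let $d_k$ be the sum of the $k$-th digits of $t_1,t_2$, minus those of $t_3,t_4$. The conditions say that $d_k\in\{0,\pm2\}$ and $\sum_kd_k2^k\equiv0\pmod{2^L}$. Looking at the lowest nonzero $d_k$, we see that they are equivalent to $d_k=0$ for $k\le L-2$, with $d_{L-1}$ even.

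Consequently, the sum on the right of (10) equals $\mathbb E|P(z)|^4$, where $P$ is the multilinear polynomial with coefficients $v$. The variables are independent, $z_0,\dots,z_{L-2}$ are uniform on the unit circle, and $z_{L-1}$ is a random sign.

For complex $P_0,P_1$, direct expansion gives
$$\mathbb E|P_0+P_1z|^4\le\tfrac32(|P_0|^2+|P_1|^2)^2$$
when $z$ is uniform on the circle. For a random sign, the same holds with constant $2$. Induction using Minkowski's inequality, as in Bonami's inequality [23], yields $\mathbb E|P|^4\le2(3/2)^{L-1}|v|^4$. Therefore
$$\rho\le\tfrac43(3/4)^L,\qquad \sqrt\rho\le1.2\,N^{-1/5}.$$
Together with Lemma 11, this proves part (a).

**Dyadic shifts.** Let $S$ consist of generic frequencies, and let $U=U_a$, where $(U_ax)(t)=x(t\oplus a)$ and $a$ is uniform in $[N]$. Factoring over the digits of $t$ gives
$$|\langle F_\xi U_a,F_\eta\rangle|=\prod_{k\in[L]}|\cos(\varphi_k/2)|,\qquad \varphi_k=\frac{2\pi2^k}{N}\big((-1)^{a_k}\xi-\eta\big).$$

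Take $j\in[J]$ with $\xi_{2j}\ne\xi_{2j+1}$, and put $k=L-4-2j$. If $a_k\ne a_{k+1}$, then
$$2\varphi_k-\varphi_{k+1}=\pm2\pi\xi/2^{2j+2}.$$
The fractional part of $\xi/2^{2j+2}$ lies in $[1/4,3/4)$. Hence at least one of $\varphi_k,\varphi_{k+1}$ is at distance at least $\pi/6$ from $2\pi\mathbb Z$. The product of the two corresponding cosines is then at most $\cos(\pi/12)$, whatever $\eta$ is.

The pairs $(k,k+1)$ are disjoint, and the events $a_k\ne a_{k+1}$ are independent with probability $1/2$. For generic $\xi$, we conclude that
$$\mathbb E_a\max_\eta|\langle F_\xi U_a,F_\eta\rangle|\le\Big(\frac{1+\cos(\pi/12)}2\Big)^{J/4}\le e^{-J/240}. \tag{11}$$

Now fix $|v|\le1$. For each $a$, choose $\xi(a)\in S$ maximizing $|F_\xi U_av|$, and put $w_a=F_{\xi(a)}U_a$. Parseval's identity gives
$$\sum_{\xi\in S}|F_\xi U_av|^4\le|w_av|^2.$$
The norm of a Gram matrix is at most its largest absolute row sum, so
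$$\mathbb E_a|w_av|^2\le\max_a\mathbb E_{a'}|\langle w_a,w_{a'}\rangle|\le e^{-J/240}.$$
The last step uses (11) and the identity $\langle w_a,w_{a'}\rangle=\langle F_{\xi(a)}U_{a\oplus a'},F_{\xi(a')}\rangle$. Thus $\rho\le e^{-J/240}$.

### D.3 From Random Targets to the Fourier Transform

Each of the following changes of the network function is produced by a signed permutation of parameters within layers.

- **Output signs:** Negating $a_\xi$ negates $Y_\xi$.
- **Output shifts:** Giving each band $A$ the parameters of $A\oplus\alpha$ replaces $Y_\xi$ by $Y_{\xi\oplus\alpha}$.
- **Dyadic shifts:** Exchanging the two column halves of all kernels in layer $k+1$ composes the network with the flip of the $k$-th digit of the input position.
- **Sign changes:** Suppose the activation is odd and there are no biases. Then every hidden variable is an odd function of its input block. Negating the second column half of all kernels in layer $k+1$ has the same effect as negating the inputs whose $k$-th digit is one.

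Fix any $(s,\alpha,U)$, using sign changes for part (b) and dyadic shifts for part (c). There is then a signed permutation $\mathcal S$ of the parameters with
$$Y_\xi(x;\mathcal S\theta)=s_\xi Y_{\xi\oplus\alpha}(Ux;\theta).$$

The input distribution is invariant under $U$. Hence the error at $\mathcal S\theta$ for the target of Lemma 11 equals the error at $\theta$ for $F^S$. Moreover, $\mathcal S$ maps the law of the summed noisy gradient in the second problem to its law in the first.

A symmetric method has an $\mathcal S$-invariant initial law, and its update commutes with $\mathcal S$. By induction on the steps, its final error has the same law for both targets. The bound of Lemma 11 therefore holds for the fixed target $F^S$. The two estimates of Section D.2 give parts (b) and (c). ∎
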